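# Optimal simultaneous inference in partially linear single-index models for longitudinal data with latent index shifts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simultaneous confidence bands are studied for the link function when the index of each subject is shifted by an unobserved bounded random effect of unknown law. The link has known Hölder order $s\ge2$ and is constant, at different levels, on the two sides of a known interval. Covariates are independent across visits, sub-Gaussian errors may be arbitrarily correlated within subjects, and nearly root-$n$ pilot estimators of the coefficients and the index density are assumed. For $n$ subjects with $N=n^{\kappa+o(1)}\ge2$ visits, a band is constructed whose coverage tends to one uniformly. For almost every link, in the sense of prevalence, its width is successively
$$(nN^{7/2})^{-s/(4s+3)},\qquad (nN^{5/2})^{-s/(4s+2)},\qquad N^{-s/2},\qquad n^{-1/2}$$
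as $\kappa$ increases, up to an arbitrarily small power of $n$. Matching lower bounds hold for all uniformly valid bands at almost every interior link, under Gaussian errors and a smooth shift density. In particular, two visits give a polynomial rate for almost every link, although no polynomial rate holds uniformly. The exponent of an oracle who observes the shifts is attainable if and only if $\kappa\ge1/s$.

**Keywords and phrases:** Curve registration, longitudinal data, oracle efficiency, partially linear single-index model, phase transition, simultaneous confidence band.

## 1. Introduction

Partially linear single-index models describe a longitudinal response through a linear term and one unknown curve. Subjects often follow this curve from different, unrecorded starting points. This paper studies the model
$$Y_{ij}=\mathbf X_{ij}^T\beta+\phi(\mathbf Z_{ij}^T\theta+A_i)+\varepsilon_{ij},\qquad 1\le j\le N_i,\quad 1\le i\le n,\tag{1.1}$$
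where $\boldsymbol\Theta=(\beta^T,\theta^T)^T$ has fixed dimension, $\|\theta\|=1$, $\phi$ is an unknown link function, and $A_i$ is an unobserved shift.

The case $A_i=0$ has an established theory. Chen et al. (2015) estimated the model from sparse and dense data. Gu and Yang (2015) obtained a simultaneous confidence band (SCB) for a single-index link with independent observations. Cai, Jin and Wang (2020) obtained one for unbalanced longitudinal data, by showing that a root-$n$ estimator of $\boldsymbol\Theta$ is as good as the true value. In their CD4 example the fitted index consists mainly of time since seroconversion. An error in the date of seroconversion, or an omitted baseline covariate in the index, produces a shift $A_i$. Local linear smoothing then estimates the population average $\mathrm E\,\phi(u+A_i)$, which differs from the curve that a subject follows (compare Zeger et al. (1988)). It is natural to ask when oracle efficiency survives, and what can be learned about $\phi$ when it fails.

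Randomly shifted curves have been studied since Lawton et al. (1972); see also Kneip and Gasser (1988). Bigot and Gadat (2010) derived deconvolution rates for continuously observed curves with a known shift density. For periodic curves observed at $N$ equispaced points, Bigot and Gendre (2013) obtained the squared risk $N^{-1}+(nN)^{-2s/(2s+1)}$ when $n\lesssim N^{1/6}$. Longitudinal studies usually have $n$ much larger than $N$. In multi-reference alignment, Abbe et al. (2019) showed that second moments suffice under aperiodic shift laws, and Dou et al. (2022) found minimax rates for generic band-limited signals under uniform rotations. Closest to the present setting, Al-Ghattas et al. (2025) used the identity of Kotlarski (1967) to give uniform error bounds for compactly supported, fully observed curves. To our knowledge, none of this work determines how the attainable accuracy depends on the number of visits, or provides an optimal SCB.

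We answer both questions at the level of exponents, under Assumptions (A1)–(A4) and Condition (C1) below. For almost every link of Hölder order $s\ge2$, the optimal width of a uniformly valid band is as follows.

| Visits per subject | Optimal width, up to an arbitrarily small power of $n$ |
|---|---|
| $2\le N\le n^{2/(8s-1)}$ | $(nN^{7/2})^{-s/(4s+3)}$ |
| $n^{2/(8s-1)}\le N\le n^{2/(4s-3)}$ | $(nN^{5/2})^{-s/(4s+2)}$ |
| $n^{2/(4s-3)}\le N\le n^{1/s}$ | $N^{-s/2}$ |
| $N\ge n^{1/s}$ | $n^{-1/2}$ |

The lower bounds hold link by link in the interior of the class, under Gaussian errors and a smooth shift density. In the third regime, more subjects do not improve the rate. The root-$n$ regime starts at $N=n^{1/s}$, the square of the threshold for unshifted curves in Cai and Yuan (2011). A single band attains all four exponents and also the worst-case exponent. Its validity needs no genericity assumption, because the data determine how much of the spectrum can be recovered.

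Several ingredients have precedents. Passing phases between neighbouring frequencies goes back to Knox and Thompson (1974), and Iwen et al. (2020) use eigenvectors for a related purpose. The product that removes the shifts is the Poisson estimator used by Beskos et al. (2006). Our genericity condition is related in spirit to the self-similarity condition of Giné and Nickl (2010). One lower bound rotates Fourier phases slowly, an idea associated with the theorem of Mermin and Wagner (1966).

Section 2 defines the band and states the main results. Section 3 decomposes its error and gives the information bound behind optimality. Section 4 supplies the auxiliary estimators, and Section 5 concludes. Proofs are in the Appendix.

## 2. Asymptotic theory for an optimal SCB

Fix $s\ge2$ and a constant $M\ge8$ that is sufficiently large in terms of $s$. Write $\|\cdot\|_{C^s}$ for the Hölder norm on $\mathbb R$, with a Lipschitz derivative of order $s-1$ when $s$ is an integer. Let $\mathcal Fh(\omega)=\int h(x)e^{-\mathrm i\omega x}dx$. The assumptions are as follows.

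(A1) *The link belongs to the class $\mathcal H$ of functions with $\|\phi\|_{C^s}\le M$, $\phi'=0$ outside $[-1,1]$, and $\Delta=\phi(1)-\phi(-1)\ge1/M$.*

(A2) *Subjects are independent. The $A_i$ have a common law on $[-1,1]$ with mean zero. The errors are $\varepsilon_{ij}=\xi_{ij}+e_{ij}$. Given $\mathcal G_i=\sigma(A_i,\xi_{i1},\dots,\xi_{iN_i})$, the triples $(\mathbf X_{ij},\mathbf Z_{ij},e_{ij})$ are independent over $j$. The law of $\xi_{ij}$, and the conditional law of $e_{ij}$ given $(\mathcal G_i,\mathbf X_{ij},\mathbf Z_{ij})$, have mean zero and put mass at most $Me^{-t^2/M}$ outside $[-t,t]$ for every $t>0$.*

(A3) *The pairs $(\mathbf X_{ij},\mathbf Z_{ij})$ are independent of $\mathcal G_i$ and have a common law, with $\|\mathbf X_{ij}\|,\|\mathbf Z_{ij}\|\le M$. The index $U_{ij}=\mathbf Z_{ij}^T\theta$ has a density $f_\theta\le M$, and $f_\theta\ge1/M$ on $[-3,3]$.*

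(A4) *The $N_i\ge2$ are nonrandom, and $\max_i|\log N_i/\log n-\kappa|\to0$ for some $\kappa\in[0,\infty)$.*

The conditions $\Delta>0$ and $\mathrm EA_i=0$ fix the orientation and the origin of the index. The $\xi_{ij}$ may depend arbitrarily on each other and on $A_i$, and the $e_{ij}$ may be heteroscedastic. Bounded numbers of visits correspond to $\kappa=0$.

Divide the subjects into five groups of nearly equal size, numbered $0,\dots,4$, and let $\mathbb P_l$ denote the average over group $l$. Let $\mathcal P$ be any family of laws satisfying (A1)–(A4) on which the following condition holds.

(C1) *Group 0 yields estimators such that, with probability tending to one uniformly over $\mathcal P$, one has $1/(2M)\le\hat f\le2M$ on $[-3,3]$ and*
$$\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta\|+\sup_{|u|\le3}|\hat f(u)-f_{\hat\theta}(u)|\le n^{-1/2+o(1)}.$$
*Here $f_{\hat\theta}$ is the density of $\mathbf Z^T\hat\theta$ for a new covariate vector.*

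Condition (C1) is trivial for the family $\mathcal P_0$ of all laws satisfying (A1)–(A4) with a given $\boldsymbol\Theta$ and a given covariate law. Section 4 verifies it in a setting where both are unknown.

We estimate $\phi$ through
$$d(\omega)=\frac{\mathcal F\phi'(\omega)}{1+|\omega|}.$$
Fourier inversion gives, for $|x|\le1$,
$$\phi(x)=\phi(-1)+\operatorname{Re}\int_0^\infty d(\omega)k_x(\omega)\,d\omega,\qquad k_x(\omega)=\frac{(1+\omega)(e^{\mathrm i\omega x}-e^{-\mathrm i\omega})}{\mathrm i\pi\omega},\tag{2.1}$$
and $k_x$ is uniformly bounded. Fix an even $C^\infty$ function $\chi\ge0$ that equals one on $[-2,2]$ and is supported in $[-3,3]$. For $\psi_\omega(u)=-\{\chi(u)e^{-\mathrm i\omega u}\}'/(1+|\omega|)$, one has
$$\int\psi_\omega=0,\qquad\int\phi(u+a)\psi_\omega(u)\,du=d(\omega)e^{\mathrm i\omega a},\quad|a|\le1.\tag{2.2}$$
Let $\tilde Y_{ij}$ be $Y_{ij}-\mathbf X_{ij}^T\hat\beta$ clipped to $[-\log n,\log n]$. For $\psi$ supported in $[-3,3]$, put
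$$S_{ij}(\psi)=\tilde Y_{ij}\,\psi(\mathbf Z_{ij}^T\hat\theta)/\hat f(\mathbf Z_{ij}^T\hat\theta).$$

If $\kappa=0$, set $\nu=1$ and $L=1/(4M^2)$. If $\kappa>0$, set $\nu=\lfloor\min(N_1,\dots,N_n,n^{1/s})/3\rfloor$ and $L=\nu^{1/2}/\log^2n$. Define
$$F_i(\omega)=\nu^{-1}\sum_{j=1}^{\nu}S_{ij}(\psi_\omega),\qquad\tilde F_i(\omega)=\nu^{-1}\sum_{j=\nu+1}^{2\nu}S_{ij}(\psi_\omega).$$
Equations (4.1) and (4.2) define a factor $Q_i(t)$, $|t|\le2L$, that does not use these visits and nearly cancels $e^{\mathrm itA_i}$ in expectation. Thus
$$W_i(\omega,\omega')=F_i(\omega)\overline{\tilde F_i(\omega')}\,Q_i(\omega-\omega')$$
estimates $W(\omega,\omega')=d(\omega)\overline{d(\omega')}$ near the diagonal. Write $\hat W_l=\mathbb P_lW_i$.

Fix a small $\eta>0$, and let $I_b=[bL,(b+1)L)$,
$$K=n^{-\eta}\min\{(nL^7)^{1/(4s+3)},(nL^5)^{1/(4s+2)}\},\quad B=\lfloor K/L\rfloor,\quad\tau_b=n^{-\eta}L(1+bL)^{-2s-1}.$$
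The estimator is computed in three steps.

*Step 1.* For $0\le b\le B$, regard $\hat W_2$ as an integral operator on $L^2(I_b)$. Let $\hat\sigma_b$ be its largest singular value and $v_b$ a corresponding unit right singular function. Let $\hat B$ be the largest $b\in\{0,\dots,B\}$ such that $\hat\sigma_l\ge\tau_l$ for all $1\le l\le b$. Put $\hat K=(\hat B+1)L$.

*Step 2.* Estimate $z_b=\int_{I_b}d\,\bar v_b$, for $b\le\hat B$, by
$$\hat z_0=\int_{I_0}\mathbb P_3(F_iQ_i)\,\bar v_0,\qquad\hat z_b=\hat z_{b-1}\frac{\hat C_{b,b-1}}{\hat C_{b-1,b-1}},\qquad\hat C_{b,b'}=\iint\hat W_3(\omega,\omega')\overline{v_b(\omega)}v_{b'}(\omega')\,d\omega\,d\omega'.$$

*Step 3.* Put $\hat d=\mathbb P_4(F_iQ_i)$ on $I_0$. For $\omega\in I_b$, $1\le b\le\hat B$, put $\hat d(\omega)=\int_{I_b}\hat W_4(\omega,\omega')v_b(\omega')d\omega'/\overline{\hat z_b}$. Finally, let
$$\hat\phi(x)=\mathbb P_4S_{i1}(1_{[-3,-2]})+\operatorname{Re}\int_0^{\hat K}\hat d\,k_x.$$

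Ratios with zero denominator are defined arbitrarily. The proposed SCB is
$$\hat\phi(x)\pm n^\eta\hat K^{-s},\qquad|x|\le1.\tag{2.3}$$

The *width* of a band is its largest vertical extent over $[-1,1]$. A band is *honest* at level $1-\alpha$ over a family if its smallest coverage probability over that family has limit inferior at least $1-\alpha$. Let $\rho_0(\kappa)=\min(s\kappa,1)/2$ and
$$\rho(\kappa)=\begin{cases}s(2+7\kappa)/(8s+6),&0\le\kappa\le2/(8s-1),\\ s(2+5\kappa)/(8s+4),&2/(8s-1)\le\kappa\le2/(4s-3),\\ s\kappa/2,&2/(4s-3)\le\kappa\le1/s,\\ 1/2,&\kappa\ge1/s.\end{cases}$$

Every link in $\mathcal H$ satisfies $\int_\Omega^\infty|d|^2\le C\Omega^{-2s}$. Call $\phi$ *saturated* if this decay is attained without gaps: for all $\delta,\epsilon>0$,
$$\int_\omega^{\omega+\delta}|d|^2\ge\omega^{-2s-1-\epsilon}\quad\text{for all sufficiently large }\omega.\tag{2.4}$$
Zeros of $d$ are allowed.

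**Theorem 2.1.** *Under (A1)–(A4) and (C1), the band (2.3) has the following properties.*

(i) *Its simultaneous coverage probability tends to one uniformly over $\mathcal P$.*

(ii) *For large $n$, its width is always at most $n^{-\rho_0(\kappa)+2\eta}$.*

(iii) *For each fixed saturated link, its width is at most $n^{-\rho(\kappa)+(s+2)\eta}$ with probability tending to one.*

The next result shows that saturation is typical. Let $\chi_0\ne0$ be a real $C^\infty$ function supported in $(-1,1)$, and let $G_k,G_k'$ be independent standard normal variables. Put
$$V(x)=\chi_0(x)\sum_{k\ge2}k^{-s-1/2}(\log k)^{-2}(G_k\cos kx+G_k'\sin kx).$$

**Theorem 2.2.** *Almost surely $V\in C^s$. For every $t\neq0$ and every $\phi_0\in C^s$ whose derivative has compact support, $\phi_0+tV$ is almost surely saturated.*

Hence, for each $0<u_0\le1$, the saturated functions are prevalent in the sense of Hunt et al. (1992) among $C^s$ functions with derivative supported in $[-u_0,u_0]$. This is the meaning of "almost every link".

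Call $\phi\in\mathcal H$ *interior* if $\|\phi\|_{C^s}<M$ and $\phi'$ is supported in $[-u_0,u_0]$ for some $u_0<1$. Let $P_\phi\in\mathcal P_0$ be the law with link $\phi$, independent standard normal errors that are independent of all other variables, and shift density
$$g(a)\propto\exp\{-1/(1-4a^2)\},\qquad|a|<1/2.$$

**Theorem 2.3.** *Let $\phi$ be interior and saturated, and let $\alpha<1/2$. Every band that is honest at level $1-\alpha$ over $\mathcal P_0$ satisfies, for every $\epsilon>0$,*
$$\liminf_{n\to\infty}P_\phi\{\text{width}\ge n^{-\rho(\kappa)-\epsilon}\}\ge1-2\alpha.$$
*Saturation is not needed when $\kappa\ge2/(8s-1)$.*

For $\kappa\le1/s$ the alternatives in the proof keep the shift density $g$, so knowing it does not help. Their error law depends slightly on the index, as (A2) permits.

**Theorem 2.4.** *For every estimator $\tilde\phi$ and every $\epsilon>0$,*
$$\liminf_{n\to\infty}\sup_{P\in\mathcal P_0}P\Big\{\sup_{|x|\le1}|\tilde\phi(x)-\phi(x)|\ge n^{-\rho_0(\kappa)-\epsilon}\Big\}\ge\frac12.$$

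Both exponents in Theorem 2.1 are therefore optimal. With two visits and $s=2$, the typical exponent is $2/11$ and the worst-case exponent is zero.

**Corollary 2.1.** *Let $\rho^*(\kappa)=\min\{1/2,\,s(1+\kappa)/(2s+1)\}$. If the $A_i$ are observed, then for every $\epsilon>0$ there is an honest band over $\mathcal P_0$ of width $n^{-\rho^*(\kappa)+\epsilon}$, and no estimator has uniform error $o_p(n^{-1/2})$. For $\kappa\ge1/s$, one has $\rho_0=\rho=\rho^*$, so (2.3) attains the oracle exponent at every link, up to $2\eta$. For $\kappa<1/s$, one has $\rho<\rho^*$, so no honest band that does not observe the shifts attains the oracle exponent under any law $P_\phi$ of Theorem 2.3.*

## 3. Error decomposition

A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. An event is *overwhelming* if its complement has negligible probability. Write $a\prec b$ if, for every $\epsilon>0$, the event $|a|\le n^\epsilon b$ is overwhelming, uniformly over the laws and indices concerned. Upper bounds are conditional on group 0 and on the event in (C1). Expectations within a group are conditional on the earlier groups.

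Let $a_b=\|d\|_{L^2(I_b)}$ and $m_b=\overline{z_b/\hat z_b}$. By (2.1),
$$\hat\phi-\phi=\operatorname{Re}(\mathcal E_1+\mathcal E_2+\mathcal E_3-\mathcal E_4),\tag{3.1}$$
where
$$\mathcal E_1(x)=\hat\phi(-1)-\phi(-1)+\int_{I_0}(\hat d-d)k_x,\qquad\mathcal E_2(x)=\sum_{b=1}^{\hat B}(m_b-1)\int_{I_b}d\,k_x,$$
$$\mathcal E_3(x)=\sum_{b=1}^{\hat B}\iint_{I_b\times I_b}(\hat W_4-W)(\omega,\omega')\frac{k_x(\omega)v_b(\omega')}{\overline{\hat z_b}}\,d\omega\,d\omega',\qquad\mathcal E_4(x)=\int_{\hat K}^\infty d\,k_x.$$
Propositions 3.1–3.5 assume (A1)–(A4) and (C1).

**Proposition 3.1.** *For subjects in groups 2–4, uniformly in $|t|\le2L$, one has $Q_i(t)\prec1$ and*
$$\mathrm E\{e^{\mathrm itA_i}Q_i(t)\}-1\prec(1+|t|)n^{-1/2}.$$
*If $\kappa>0$, the same bound holds for the conditional expectation given $\mathcal G_i$.*

**Proposition 3.2.** *One has $\sup_x|\mathcal E_1(x)|+|\hat z_0-z_0|\prec n^{-1/2}$.*

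**Proposition 3.3.** *With overwhelming probability, $|z_b|\ge a_b/2$ for $0\le b\le\hat B$, and $a_b^2\ge\tau_b/2$ for $1\le b\le\hat B$. If $a_b^2\ge2\tau_b$ for all $1\le b\le B$, then $\hat B=B$ with overwhelming probability.*

**Proposition 3.4.** *If $B\ge1$, then $\max_{1\le b\le\hat B}|m_b-1|\prec n^{-\eta}$ and $\sup_x|\mathcal E_2(x)|\prec K^{-s}$.*

**Proposition 3.5.** *One has $\sup_x\{|\mathcal E_3(x)|+|\mathcal E_4(x)|\}\prec\hat K^{-s}$.*

These bounds explain the regimes. Frequencies below $L\approx N^{1/2}$ are estimated directly. A block near frequency $K$ has energy about $LK^{-2s-1}$, which exceeds the operator noise when $K^{4s+2}\ll nL^5$. The phase errors accumulated on the way to that block have variance about $K^{4s+3}/(nL^7)$.

The next result shows that the full likelihood obeys the same limits. Fix an interior $\phi$, and let $N=\max_iN_i$. For $k\ge\kappa/2$ and $\eta>0$, put $K_0=n^{k+\eta}$ and $K_1=n^\eta K_0$. Let $\mathcal F\varrho$ be smooth, real and even, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Define
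$$\phi^\circ=\phi*K_0\varrho(K_0\cdot),\qquad r=\phi-\phi^\circ.$$
Let $\mathfrak n$ be the standard normal density. Let $T(y)$ be the multiple of $y1\{|y|\le\log n\}$ with $\int yT(y)\mathfrak n(y)dy=1$. If $\|h\|_\infty\le CK_0^{-s}$, then for large $n$
$$p_h(y\mid x)=\mathfrak n\{y-\phi(x)\}+h(x)\,(T\mathfrak n)\{y-\phi^\circ(x)\}\tag{3.2}$$
is a density with mean $\phi(x)+h(x)$, and $0\le p_h\le2p_0$.

Let $H(h)$ be the Hellinger distance between two laws of the data of one subject with $N$ visits. Under both, the shift $A$ has density $g$. The residuals $Y_j-\mathbf X_j^T\beta$ are conditionally independent, with densities $p_0(\cdot\mid U_j+A)$ under the first law and $p_h(\cdot\mid U_j+A)$ under the second.

**Proposition 3.6.** *Assume (A3). Let $h$ be a real Schwartz function with $\|h\|_\infty\le CK_0^{-s}$ and with $\mathcal Fh$ supported in $\{K_1\le|\omega|\le4K_1\}$. Put $q=h\otimes r+r\otimes h+h\otimes h$. Then*
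$$H^2(h)\prec N^2\iint\frac{|\mathcal Fq(\omega,\omega')|^2}{\{1+(\omega+\omega')^2/N\}^2}\,d\omega\,d\omega'+N^3K_0^{-4s}\|h\|_2^2+n^{-2}.\tag{3.3}$$

## 4. Implementation

We first define $Q_i$. Let $\psi^\dagger(u)=\{u\chi(u)\}'$. Then $\int\psi^\dagger=0$ and, for $|a|\le1$,
$$\int\phi(u+a)\psi^\dagger(u)\,du=\Delta a+\mu_0,\qquad\mu_0=-\int x\phi'(x)\,dx.$$
A single visit therefore gives a nearly unbiased estimator of the shift:
$$T_{ij}=\{S_{ij}(\psi^\dagger)-\hat\mu_0\}/\hat\Delta,\qquad\hat\mu_0=\mathbb P_1S_{i1}(\psi^\dagger),\qquad\hat\Delta=\mathbb P_1S_{i1}(\psi_0).$$
If $\kappa=0$, all subjects use the Kotlarski-type factor
$$Q_i(t)=\exp\Big[-\mathrm i\int_0^t\frac{\mathbb P_1\{T_{i'1}S_{i'2}(\psi_w)\}}{\mathbb P_1S_{i'2}(\psi_w)}\,dw\Big],\tag{4.1}$$
where the averages run over $i'$. If $\kappa>0$, draw independent Poisson variables $P_i$ with mean $\lambda=\nu/10$, and put
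$$Q_i(t)=\prod_{j=1}^{\min(P_i,\nu)}\big(1-\mathrm itT_{i,2\nu+j}/\lambda\big).\tag{4.2}$$

Pilots satisfying (C1) can be obtained from average derivatives (Härdle and Stoker (1989)). Suppose that $\|\beta\|\le M$ and that $(\mathbf X,\mathbf Z)$ has an unknown density $f_{XZ}$ whose derivatives of each order obey fixed bounds. Suppose also that $f_{XZ}$ has a fixed positive lower bound on $\{\|x\|\le1,\|z\|\le3\}$. A kernel estimator of sufficiently slowly increasing order, based on the first visits of half of group 0, then has uniform error $n^{-1/2+o(1)}$.

Let $w_1$ be a smooth density supported in the unit ball, and let $w_2$ have Fourier transform $\mathcal F\chi(\|\cdot\|)$. By the Paley–Wiener theorem, $w_2$ is smooth and supported in the ball of radius 3. Each of its one-dimensional projections is $\chi$. With $w(x,z)=w_1(x)w_2(z)$, integration by parts gives
$$-\mathrm E\{Y\nabla w(\mathbf X,\mathbf Z)/f_{XZ}(\mathbf X,\mathbf Z)\}=\Big(\beta^T\!\int\chi,\ \Delta\theta^T\Big)^T.$$
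The plug-in average over the other half of group 0 estimates this vector with error $n^{-1/2+o(1)}$. Normalizing its two parts gives $\hat\beta$ and $\hat\theta$. Restricting the density estimator to $\{\|x\|,\|z\|\le M\}$ and projecting it along $\hat\theta$ gives $\hat f$.

## 5. Concluding remarks

Within model (1.1), estimating the coefficients does not change the optimal exponent, whereas the latent shifts change it exactly when $\kappa<1/s$. Below this threshold, pairs of visits recover a saturated link at the optimal exponent, even when no individual shift can be estimated consistently.

The results concern exponents. The band is conservative, it uses $s$, and its finite-sample performance has not been examined. Exact calibration and sharp logarithmic factors remain open. The proofs also use the flat tails of the link and the independence of covariates across visits. Designs in which each subject covers only a short part of the index range need further work.

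## Appendix

Below, $c$ and $C$ are positive constants. For large $n$ one has $c\le L\le n^{1/(2s)}\le n^{1/4}$ and $\nu\ge L^2$. For a finitely supported sequence $y$, define
$$\|y\|_*=\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_by_be^{\mathrm ibt}\Big|\,dt.$$
This norm dominates $\max_b|y_b|$ and is submultiplicative under pointwise products. The indicator of $m$ consecutive integers has norm at most $C\log(1+m)$.

### A.1. Preliminaries

**Lemma A.1** (Tropp (2012), Theorem 1.6). *Let $H_i$ be independent centred $d_1\times d_2$ matrices with $\|H_i\|\le R$. Put $v=\max(\|\sum\mathrm EH_iH_i^*\|,\|\sum\mathrm EH_i^*H_i\|)$. Then*
$$P\Big(\Big\|\sum H_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\{-t^2/(2v+2Rt/3)\}.$$

We use the following consequence, obtained by truncation. Let the $H_i$ be independent, with dimensions and norms at most $n^C$. If $\|H_i\|\prec R$, where $R\ge n^{-C}$, and both second-moment matrices of each $H_i$ have norm $\prec\sigma^2$, then
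$$\|\mathbb P_l(H_i-\mathrm EH_i)\|\prec\sigma n^{-1/2}+Rn^{-1}.\tag{A.1}$$
The statistics below are Lipschitz in their continuous arguments, with constants at most $n^C$. By discretization on a polynomially fine grid, (A.1) holds uniformly in those arguments and also for the integral operators with kernels $W_i$.

**Lemma A.2.** *Let $\phi\in\mathcal H$ and $\Omega\ge c$.*

(a) *If $\varrho$ is Schwartz and $\mathcal F\varrho$ equals a constant $c_0$ near zero, then*
$$|\{\phi*\Omega\varrho(\Omega\cdot)\}(y)-c_0\phi(y)|\le C\Omega^{-s}/(1+|y|).$$

(b) *One has $\int_\Omega^\infty|d|^2\le C\Omega^{-2s}$, $\|\mathcal F\phi'\|_1+\|\mathcal F\phi'\|_2\le C$ and $\sum_{b\ge1}a_b\le CL^{-s}$. Moreover, $|\mathcal F\phi'(\omega)|\ge1/(2M)$ for $|\omega|\le1/(2M^2)$, and $c\le a_0\le C$.*

(c) *If a sequence $y$ is supported in $\{2^p\le b<2^{p+1}\}$ and $\Omega=2^{p+1}L$, then*
$$\sup_{|x|\le1}\Big|\sum_by_b\int_{I_b}d\,k_x\Big|\le C\log(2+L)\,\Omega^{-s}\|y\|_*.$$

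**Proof of Lemma A.2.** (a) All moments of $\varrho$ of positive order vanish, so Taylor's formula gives the bound for $|y|\le2$. For $|y|>2$, $\phi$ is constant within distance $|y|/2$ of $y$. The tail of $\varrho$ then gives the bound $C(\Omega|y|)^{-s}$.

(b) Take $\mathcal F\varrho$ equal to one on $[1/2,1]$ and supported in $[1/4,2]$, and let $\phi_\Omega=\phi*\Omega\varrho(\Omega\cdot)$. On $[\Omega/2,\Omega]$ its transform is $\mathcal F\phi'(\omega)/(\mathrm i\omega)$, and $\|\phi_\Omega\|_2\le C\Omega^{-s}$ by (a). Plancherel's identity and the Cauchy–Schwarz inequality on dyadic intervals give the upper bounds. The lower bounds follow from $|\mathcal F\phi'(\omega)-\Delta|\le M|\omega|$.

(c) Let $P(t)=\sum_by_be^{\mathrm ibt}$. The sum equals $\{J(x)-J(-1)\}/\pi$, where
$$J(x)=\sum_by_b\int_{I_b}\mathcal F\phi_\Omega(\omega)e^{\mathrm i\omega x}d\omega=\int\phi_\Omega(x-u)P(Lu)\frac{e^{\mathrm iLu}-1}{\mathrm iu}\,du.$$
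Substitute $t=Lu$, apply (a), and integrate over successive periods of $P$. This gives
$$|J(x)|\le C\Omega^{-s}\|y\|_*\sum_{j\ge0}(1+j)^{-1}(1+j/L)^{-1}.\qquad\square$$

**Lemma A.3.** *On an overwhelming event in $\mathcal G_i$, for every bounded $\psi$ supported in $[-3,3]$,*
$$\mathrm E\{S_{ij}(\psi)\mid\mathcal G_i\}=\int\{\phi(u+A_i)+\xi_{ij}+r_{ij}(u)\}\psi(u)\,du,\qquad\|r_{ij}\|_\infty\prec n^{-1/2}.\tag{A.2}$$
*Consequently, $F_i=d(\omega)e^{\mathrm i\omega A_i}+R_i+\zeta_i$, where $R_i(\omega)=\int r_i\psi_\omega$ is $\mathcal G_i$-measurable, $\mathrm E(\zeta_i\mid\mathcal G_i)=0$, and*
$$\|r_i\|_\infty+\|R_i\|_2\prec n^{-1/2},\qquad\sup_{|\omega|\le n}|\zeta_i(\omega)|\prec\nu^{-1/2},\qquad\mathrm E\Big(\Big|\int\zeta_iv\Big|^2\Bigm|\mathcal G_i\Big)\prec\frac{\|v\|_2^2}{\nu}\tag{A.3}$$
*for compactly supported $v\in L^2$. The same holds for $\tilde F_i$, with terms $\tilde R_i$ and $\tilde\zeta_i$.*

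**Proof of Lemma A.3.** The event $\max_j|\xi_{ij}|\le(\log n)/2$ is overwhelming. On it, clipping changes conditional means negligibly. Since $\phi$ is Lipschitz and the covariates are bounded,
$$\mathrm E(\tilde Y_{ij}\mid\mathcal G_i,\mathbf X_{ij},\mathbf Z_{ij})=\phi(\mathbf Z_{ij}^T\hat\theta+A_i)+\xi_{ij}+O(n^{-1/2+o(1)}).$$
Integrating against $\psi f_{\hat\theta}/\hat f$ proves (A.2). By (2.2), the term $\xi_{ij}$ drops out of the conditional mean of $F_i$.

By Plancherel's identity, the map $v\mapsto\int v(\omega)\psi_\omega\,d\omega$ and its adjoint are bounded on $L^2$. This bounds $R_i$. Also $\mathrm E\{|S_{ij}(\psi)|^2\mid\mathcal G_i\}\le C\|\psi\|_2^2\log^2n$, so conditional independence gives the last bound in (A.3). The middle bound is Hoeffding's inequality on a grid. $\square$

All statistics are polynomially bounded, so the exceptional events affect their moments negligibly. We omit these contributions below. Put $\bar a_b=a_b+n^{-1/2}$.

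**Lemma A.4.** *Let $l\in\{2,3,4\}$, and let all block indices lie in $\{0,\dots,B\}$.*

(a) *There are numbers $\delta_b$ with $\sum_b\delta_b^2\prec n^{-1}$ such that, for $|b-b'|\le1$,*
$$\|\mathrm E\hat W_l-W\|_{L^2(I_b\times I_{b'})}\prec Ln^{-1/2}a_ba_{b'}+a_b\delta_{b'}+\delta_ba_{b'}+\delta_b\delta_{b'}.$$

(b) *Let $\Gamma=\sum_b\Gamma_b$ be determined by the earlier groups, with $\Gamma_b$ supported in $I_b\times I_{b'}$. Suppose that $b'=b$ throughout or $b'=b-1$ throughout, and put $\gamma_b=\|\Gamma_b\|_2$. Then*
$$\iint(\hat W_l-\mathrm E\hat W_l)\Gamma\prec\frac1{\sqrt n}\Big[\frac{(\sum\gamma_b^2)^{1/2}}{L^2}+\frac{\{\sum\gamma_b^2(\bar a_b^2+\bar a_{b'}^2)\}^{1/2}}{L}+\sum\gamma_b\bar a_b\bar a_{b'}\Big]+\frac{\sum\gamma_b}{n}.$$

(c) *In operator norm on $L^2(I_b)$,*
$$\|\hat W_l-W\|\prec Ln^{-1/2}a_b^2+n^{-1/2}a_b+n^{-1/2}L^{-3/2}+n^{-1}.$$

**Proof of Lemma A.4.** We use Proposition 3.1, whose proof does not depend on this lemma. Given $\mathcal G_i$, the functions $F_i$, $\tilde F_i$ and $Q_i$ are independent.

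(a) The leading term of $\mathrm EW_i$ is $W(\omega,\omega')\,\mathrm E\{e^{\mathrm i(\omega-\omega')A_i}Q_i(\omega-\omega')\}$. The other terms contain $R_i$ or $\tilde R_i$. Apply Proposition 3.1 and the Cauchy–Schwarz inequality, with $\delta_b^2=\mathbb P_l\mathrm E\int_{I_b}(|R_i|^2+|\tilde R_i|^2)$.

(b) Condition on $\mathcal G_i$ and $Q_i$, and absorb $Q_i\prec1$ into $\Gamma$. Split $F_i$ and $\tilde F_i$ into their conditional means and centred parts. The means have norm $\prec\bar a_b$ on $I_b$.

Two applications of (A.3) bound the second moment of the term with both centred parts by $\nu^{-2}\sum\gamma_b^2$. Since the blocks are disjoint, the two mixed terms have second moments $\prec\nu^{-1}\sum\gamma_b^2(\bar a_b^2+\bar a_{b'}^2)$. The term with both means is $\prec\sum\gamma_b\bar a_b\bar a_{b'}$. Finally, $\|F_i\|_{L^2(I_b)}\prec\bar a_b+(L/\nu)^{1/2}\prec1$, so each summand is $\prec\sum\gamma_b$. Apply (A.1) and $\nu\ge L^2$.

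(c) For a unit $v\in L^2(I_b)$, the same conditioning gives
$$\mathrm E\|W_iv\|_2^2+\mathrm E\|W_i^*v\|_2^2\prec(\bar a_b^2+L/\nu)(\bar a_b^2+1/\nu)\prec\bar a_b^2+L^{-3}.$$
Also $\|W_i\|\prec1$. Combine (A.1) with (a). $\square$

### A.2. Proofs of propositions and theorems

**Proof of Proposition 3.1.** By (A.1), (A.2) and $\mathrm EA_i=0$, one has $|\hat\Delta-\Delta|+|\hat\mu_0-\mu_0|\prec n^{-1/2}$.

Suppose $\kappa=0$, and let $\Phi(w)=\mathrm Ee^{\mathrm iwA_i}$. Uniformly in $|w|\le2L$, the numerator and denominator in (4.1) differ from $-\mathrm i\,d(w)\Phi'(w)$ and $d(w)\Phi(w)$ by $\prec n^{-1/2}$. On this interval $|d|\ge c$ and $|\Phi-1|\le1/2$. Hence $Q_i(t)\Phi(t)-1\prec n^{-1/2}$.

Suppose $\kappa>0$. Then $|T_{ij}|\le C\log n$ and $\mathrm E(T_{ij}\mid\mathcal G_i)-A_i\prec n^{-1/2}$. The $T_{ij}$ are real, so every subproduct in (4.2) has modulus at most
$$\exp(C\nu L^2\lambda^{-2}\log^2n)\le2.$$
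Conditional independence and telescoping give
$$\mathrm E\{Q_i(t)\mid\mathcal G_i,P_i\}-(1-\mathrm itA_i/\lambda)^{\min(P_i,\nu)}\prec|t|n^{-1/2}.$$
For fixed $a$, one has $\mathrm E(1-\mathrm ita/\lambda)^{P_i}=e^{-\mathrm ita}$. Truncating $P_i$ changes this expectation by at most $2\mathrm E(2^{P_i};P_i>\nu)\le2^{1-\nu}e^{3\lambda}$, which is negligible. $\square$

**Proof of Proposition 3.2.** For $u\in[-3,-2]$ one has $\phi(u+A_i)=\phi(-1)$. Thus (A.1), (A.2) and $\mathrm E\xi_{i1}=0$ give $\hat\phi(-1)-\phi(-1)\prec n^{-1/2}$.

By (A.3), the variable $\int_0^LF_iQ_ik_x$ is $\prec L$ and has second moment $\prec1+L/n+L/\nu$. Its centred average is therefore $\prec n^{-1/2}$. By Proposition 3.1, the bias arising from $d(\omega)e^{\mathrm i\omega A_i}$ is $\prec n^{-1/2}\|\mathcal F\phi'\|_1$.

It remains to bound $\int_0^LR_i\,\mathrm E(Q_i\mid\mathcal G_i)k_x$. If $\kappa=0$, this is $\prec n^{-1/2}$ because $L$ is constant. If $\kappa>0$, replace $\mathrm E(Q_i\mid\mathcal G_i)$ by $e^{-\mathrm i\omega A_i}$, at a cost $\prec L^{3/2}/n\le n^{-1/2}$. Since
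$$\psi_\omega(u)k_x(\omega)=\pi^{-1}\Big\{\chi(u)-\frac{\chi'(u)}{\mathrm i\omega}\Big\}e^{-\mathrm i\omega u}(e^{\mathrm i\omega x}-e^{-\mathrm i\omega})$$
and $|\int_0^Le^{\mathrm i\omega y}d\omega|\le\min(L,2/|y|)$, one has
$$\int_{-3}^3\Big|\int_0^L\psi_\omega(u)e^{-\mathrm i\omega A_i}k_x(\omega)\,d\omega\Big|\,du\le C\log(2+L).$$
The remaining term is thus $\prec\|r_i\|_\infty\prec n^{-1/2}$.

For $\hat z_0$, each summand is $\prec\|F_i\|_{L^2(I_0)}\prec1$. Its bias is $\prec n^{-1/2}\|\mathcal F\phi'\|_2+n^{-1/2}$ by the Cauchy–Schwarz inequality. Apply (A.1). $\square$

If $B\ge1$, then $c\le L\le K$. The definition of $K$ gives $L^{4s-3}\le n$, and hence $L^5\le n$. Using also $K^{2s}\ge cL^4$, one obtains
$$K^{4s+3}\le n^{1-10\eta}L^7,\quad K^{4s+2}\le n^{1-10\eta}L^5,\quad K^{2s+2}\le Cn^{1-10\eta}L,\quad K^{2s+1}\le n^{1-5\eta}.\tag{A.4}$$

**Proof of Proposition 3.3.** For $1\le b\le B$, (A.4) gives
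$$\tau_b\ge cn^{-\eta}LK^{-2s-1}\ge cn^{4\eta}(n^{-1}+n^{-1/2}L^{-3/2}).\tag{A.5}$$
Also $n^{-1/2}a_b\le n^{-2\eta}a_b^2+n^{2\eta-1}$. By Lemma A.4(c), with overwhelming probability,
$$\|\hat W_2-W\|\le(a_b^2+\tau_b)/20\quad\text{on }L^2(I_b),\quad1\le b\le B.$$
On $L^2(I_0)$ the error is $\prec n^{-1/4}$, and hence at most $a_0^2/20$.

On $L^2(I_b)$ the operator $W$ has norm $a_b^2$. Therefore $a_b^2\ge2\tau_b$ implies $\hat\sigma_b\ge\tau_b$. Conversely, $\hat\sigma_b\ge\tau_b$ implies $a_b^2\ge0.9\tau_b$, and then the operator error is at most $a_b^2/8$. Whenever this last bound holds,
$$a_b|z_b|=\|Wv_b\|_2\ge\hat\sigma_b-a_b^2/8\ge3a_b^2/4.\qquad\square$$

**Proof of Proposition 3.4.** Condition on groups 0–2 and on the event in Proposition 3.3. Fix a nonempty set $J=\{b:2^p\le b<2^{p+1},\,b\le\hat B\}$. Put
$$\Omega=2^{p+1}L\le2K,\qquad\sigma=n^{-\eta}(\Omega/K)^s,\qquad a_*^2=cn^{-\eta}L\Omega^{-2s-1}.$$
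For $0\le b\le\max J$, one has $a_b\ge a_*$, and $\bar a_b\le Ca_b$ by (A.5). There are at most $\Omega/L$ such blocks. By (A.4),
$$\frac{(\Omega/L)^{1/2}}{\sqrt n\,L^2a_*^2}\le Cn^\eta\Big(\frac{\Omega^{4s+3}}{nL^7}\Big)^{1/2}\le C\sigma,\qquad\frac{\Omega}{\sqrt n}+\frac{(\Omega/L)^{1/2}}{\sqrt n\,a_*}\le Cn^{\eta/2}\Big(\frac{\Omega^{2s+2}}{nL^2}\Big)^{1/2}\le C\sigma.\tag{A.6}$$

For $b\le\max J$ and $b'\in\{b,b-1\}$, write
$$\hat C_{b,b'}/(z_b\bar z_{b'})=1+\bar y_{b,b'}+y_{b,b'},$$
where $\bar y_{b,b'}$ is nonrandom and $y_{b,b'}$ is centred. Lemma A.4(a), the Cauchy–Schwarz inequality and (A.6) give $\sum|\bar y_{b,b'}|\prec\sigma$.

Next apply Lemma A.4(b), with $\gamma_b\le4/(a_ba_{b'})$. For any $m$ of these pairs and any fixed coefficients $|t_{b,b'}|\le1$, (A.6) yields
$$\sum t_{b,b'}\,y_{b,b'}\prec(mL/\Omega)^{1/2}\sigma.\tag{A.7}$$
The case $m=1$ gives $\sum|y_{b,b'}|^2\prec\sigma^2$.

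All these errors are $o(1)$, so we may take logarithms in Step 2. Together with Proposition 3.2, this gives $\hat z_b/z_b=e^{\ell_b}$, where
$$\ell_b=\sum_{l=1}^b(y_{l,l-1}-y_{l-1,l-1})+\sum_{l=0}^bo_l,\qquad\sum_{l\le\max J}|o_l|\prec\sigma.$$
Let $D_l(t)=\sum_{b\in J,\,b\ge l}e^{\mathrm ibt}$, so that $|D_l(t)|\le\min(n,\pi/|t|)$ on $[-\pi,\pi]$. Interchanging sums and applying (A.7), uniformly in $t$,
$$\sum_{b\in J}\ell_be^{\mathrm ibt}=\sum_{l\ge1}(y_{l,l-1}-y_{l-1,l-1})D_l(t)+\sum_{l\ge0}o_lD_l(t)\prec\sigma\min(n,\pi/|t|).$$
Hence $\|\ell1_J\|_*\prec\sigma$. Since $m_b=\exp(-\bar\ell_b)$, submultiplicativity gives
$$\|(m_b-1)1_J\|_*\le\exp(\|\ell1_J\|_*)-1\prec\sigma.$$
This proves the first claim. By Lemma A.2(c), the blocks in $J$ contribute $\prec\Omega^{-s}\sigma\le K^{-s}$ to $\mathcal E_2$. There are $O(\log n)$ sets $J$. $\square$

**Proof of Proposition 3.5.** Apply Lemma A.2(c) to the indicator of $\{b>\hat B\}$ within each dyadic range, and sum over the ranges. This gives $\sup_x|\mathcal E_4(x)|\prec\hat K^{-s}$.

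For $\mathcal E_3$ we may assume $\hat B\ge1$, so that $\hat K\le2K$. Condition on groups 0–3. By Propositions 3.3 and 3.4, the kernels $\Gamma_b=k_x\otimes v_b/\overline{\hat z_b}$ on $I_b\times I_b$ satisfy $\gamma_b\le CL^{1/2}/a_b$, with $a_b^2\ge cn^{-\eta}LK^{-2s-1}\ge c/n$. By Lemmas A.4(a) and A.2(b), the bias is
$$\prec L^{1/2}\sum_{b=1}^{\hat B}(Ln^{-1/2}a_b+\delta_b)\prec n^{-1/2}L^{3/2-s}+(K/n)^{1/2}.$$
By Lemma A.4(b), the centred part is
$$\prec\frac{n^{\eta/2}K^{s+1}}{n^{1/2}L^{5/2}}+\frac{(K/n)^{1/2}}{L}+n^{-1/2}L^{1/2-s}+\frac{n^{\eta/2}K^{s+3/2}}{nL},$$
uniformly in $x$. Each term in the last two displays is $O(K^{-s})$ by (A.4). $\square$

**Proof of Proposition 3.6.** Subtract the known linear term from the responses. Let $\mathrm E^\circ$ refer to the model with link $\phi^\circ$, shift density $g$ and standard normal errors. Let $\mathcal D$ denote the data of one subject. Put
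$$x_j=U_j+A,\quad\varepsilon_j=Y_j-\phi^\circ(x_j),\quad u_j=\exp\{r(x_j)\varepsilon_j-r(x_j)^2/2\}-1,\quad w_j=h(x_j)T(\varepsilon_j).$$
The two likelihood ratios with respect to this model are
$$\Lambda_0=\mathrm E^\circ\Big\{\prod_j(1+u_j)\Bigm|\mathcal D\Big\},\qquad\Lambda_1=\mathrm E^\circ\Big\{\prod_j(1+u_j+w_j)\Bigm|\mathcal D\Big\}.$$
Lemma A.2(a) gives $\|r\|_\infty+\|r\|_2\le CK_0^{-s}$. Also $N\le n^{-\eta}K_0^2$ for large $n$.

Given the $x_j$, the first product is lognormal, with mean one and log-variance at most $Cn^{-\eta}$. Hence $\|\Lambda_0-1\|_{L^p}\le C_pn^{-\eta/2}$ for every $p$, and $\{\Lambda_0<1/2\}$ has negligible probability. Both likelihood ratios have second moments at most $(1+CK_0^{-2s})^N\le C$. Therefore, up to a negligible term,
$$H^2(h)\le2\,\mathrm E^\circ(\Lambda_1-\Lambda_0)^2.\tag{A.8}$$

*Reduction to two terms.* The difference of the two products is $\sum_{S\ne\emptyset}D_S$, where
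$$D_S=\prod_{j\in S}(u_j+w_j)-\prod_{j\in S}u_j.$$
Given the $x_j$, the pairs $(u_j,w_j)$ are independent and centred, so the $D_S$ are orthogonal. By (A3), $\mathrm E^\circ h(x_j)^2\le M\|h\|_2^2$. Telescoping gives, for $|S|=m$,
$$\mathrm E^\circ D_S^2\le Cm^2(CK_0^{-2s})^{m-1}\|h\|_2^2.$$
The sets with $|S|\ge3$ thus contribute at most $CN^3K_0^{-4s}\|h\|_2^2$ in squared norm. For $|S|=2$, replacing $u_j$ by $r(x_j)\varepsilon_j$ costs at most $CN^2K_0^{-4s}\|h\|_2^2$, again by orthogonality. Replacing $T(\varepsilon_j)$ by $\varepsilon_j$ for $|S|\le2$ has negligible cost. Conditional expectation contracts $L^2$, so it remains to bound the conditional expectations of
$$D_1=\sum_jh(x_j)\varepsilon_j,\qquad D_2=\sum_{j<l}q(x_j,x_l)\varepsilon_j\varepsilon_l.$$

*The posterior of the shift.* Let $\varepsilon_j(a)=Y_j-\phi^\circ(U_j+a)$. The posterior density of $A$ is proportional to $\varpi(a)=g(a)\prod_j\mathfrak n\{\varepsilon_j(a)\}$. Since $g$ is smooth with compact support, integration by parts in $a$ gives
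$$\mathrm E^\circ(\Psi_1^{(p)}\Psi_2\mid\mathcal D)=(-1)^p\,\mathrm E^\circ\{\Psi_1(\Psi_2\varpi)^{(p)}/\varpi\mid\mathcal D\}\tag{A.9}$$
for $C^p$ functions $\Psi_1,\Psi_2$ of $a$ that may depend on the data.

The $m$th derivative of $-\frac12\sum_j\varepsilon_j(a)^2$ at $a=A$ equals
$$\sum_j\varepsilon_j\phi^{\circ(m)}(x_j)-\frac12\sum_j\sum_{0<l<m}\binom ml\phi^{\circ(l)}(x_j)\phi^{\circ(m-l)}(x_j).$$
The first two derivatives of $\phi^\circ$ are bounded, and $\|\phi^{\circ(m)}\|_\infty\le C_mK_0^{m-1}$ for $m\ge1$. Each ratio $g^{(m)}(A)/g(A)$ has all moments finite. Since $N^{1/2}\le K_0$, it follows that at $a=A$, in every $L^p$,
$$\varpi'/\varpi=O(N^{1/2}),\qquad\varpi''/\varpi=O(N),\qquad\varpi^{(m)}/\varpi=O(K_0^m).\tag{A.10}$$

*The linear term.* By the support condition on $\mathcal Fh$, one can write $h=h_p^{(p)}$ with $\|h_p\|_\infty\le C_pK_1^{-p}\|h\|_\infty$. By (A.9) and (A.10),
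$$\|\mathrm E^\circ(D_1\mid\mathcal D)\|_{L^2}\le C_pN(K_0/K_1)^p.$$
As $p$ is arbitrary, this is negligible.

*The quadratic term.* Let
$$\tilde q(x,y)=\tfrac12N^{1/2}\int q(x+a,y+a)e^{-N^{1/2}|a|}\,da.$$
This function is bounded, and $\mathcal F\tilde q=\mathcal Fq/\{1+(\omega+\omega')^2/N\}$. Moreover, $q=\tilde q-N^{-1}(\partial_x+\partial_y)^2\tilde q$. By (A.9), $D_2$ has the same conditional expectation as
$$V_0\Big(1-\frac{\varpi''}{N\varpi}\Big)-\frac{2V_1\varpi'}{N\varpi}-\frac{V_2}{N},\qquad V_m=\sum_{j<l}\tilde q(x_j,x_l)\,(\varepsilon_j\varepsilon_l)^{(m)}(A).$$
By (A3), $\mathrm E^\circ\tilde q(x_j,x_l)^2\le M^2\|\tilde q\|_2^2$. Orthogonality gives $\|V_0\|_{L^2}\le CN\|\tilde q\|_2$. Writing
$$V_1=-\sum_l\varepsilon_l\sum_{j\ne l}\tilde q(x_j,x_l)\phi^{\circ\prime}(x_j)$$
gives $\|V_1\|_{L^2}\le CN^{3/2}\|\tilde q\|_2$. The triangle inequality gives $\|V_2\|_{L^2}\le CN^2\|\tilde q\|_2$.

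By (A.10), $\varpi'/\varpi\prec N^{1/2}$ and $\varpi''/\varpi\prec N$. All the variables have polynomially bounded moments, so the exceptional events contribute negligibly. Therefore
$$\|\mathrm E^\circ(D_2\mid\mathcal D)\|_{L^2}^2\prec N^2\|\tilde q\|_2^2+n^{-2}.$$
Plancherel's identity and (A.8) complete the proof. $\square$

**Proof of Theorem 2.1.** If $B=0$, then $\hat K=L\le n^{1/(2s)}$. Otherwise $\hat K\le2K\le2n^{1/(2s)}$ by (A.4). Thus (3.1) and Propositions 3.2–3.5 give $\sup_x|\hat\phi(x)-\phi(x)|\prec\hat K^{-s}$. Together with (C1), this proves (i). Part (ii) follows from $\hat K\ge L=n^{\min(\kappa,1/s)/2+o(1)}$.

For a saturated link and large $n$, one has
$$a_b^2\ge c_\phi L(1+bL)^{-2s-1-\eta/2},\qquad b\ge1.$$
When $\kappa>0$, this follows by applying (2.4) to at least $L/2$ disjoint unit intervals in $I_b$. When $\kappa=0$, apply (2.4) with $\delta=L$. The finitely many remaining blocks have positive energy, because $\mathcal F\phi'$ is a nonzero entire function.

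For $1\le b\le B$ one has $1+bL\le n$, and hence $a_b^2\ge2\tau_b$ for large $n$. By Proposition 3.3, $\hat K\ge\max(K,L)$ with probability tending to one. Substituting the values of $K$ and $L$ gives $\max(K,L)^s\ge n^{\rho(\kappa)-s\eta+o(1)}$, which proves (iii). $\square$

**Proof of Theorem 2.2.** The terms of the series with $2^p\le k<2^{p+1}$ form a Gaussian trigonometric polynomial with pointwise standard deviation $O(2^{-ps}p^{-2})$. Its supremum is comparable to its maximum over $O(2^p)$ grid points, and so has expectation $O(2^{-ps}p^{-3/2})$. By Bernstein's inequality for trigonometric polynomials, its expected $C^s$ norm is $O(p^{-3/2})$. These bounds are summable, so $V\in C^s$ almost surely.

Fix $\delta,\epsilon>0$ and an integer $m>1/\epsilon$. For large $\omega$, condition on all coefficients except $G_k$, $\lfloor\omega\rfloor<k\le\lfloor\omega\rfloor+m$. The function $d$ of $\phi_0+tV$ is affine in these $m$ variables. At frequency $w$, the coefficient of $G_k$ is
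$$\frac{\mathrm itw}{2(1+w)}\,k^{-s-1/2}(\log k)^{-2}\{\mathcal F\chi_0(w-k)+\mathcal F\chi_0(w+k)\}.$$

Distinct translates of $\mathcal F\chi_0$ are linearly independent on every interval. Indeed, they are entire, and they are the transforms of the linearly independent functions $\chi_0(x)e^{\mathrm ikx}$. By compactness in the fractional part of $\omega$, the Gram matrices of these $m$ translates in $L^2[\omega,\omega+\delta]$ are uniformly positive definite. The terms $\mathcal F\chi_0(w+k)$ tend to zero. The linear part of the affine map therefore has least singular value at least $c\omega^{-s-1/2}\log^{-2}\omega$.

Since the Gaussian density is bounded,
$$P\{\|d\|_{L^2[\omega,\omega+\delta]}\le\omega^{-s-1/2-\epsilon}\}\le C(\omega^{-\epsilon}\log^2\omega)^m.$$
This is summable over large $\omega\in\delta\mathbb N$. Every interval of length $2\delta$ contains a grid interval. The Borel–Cantelli lemma, applied to rational $\delta$ and $\epsilon$, gives (2.4). $\square$

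**Proof of Theorem 2.3.** It suffices to find laws in $\mathcal P_0$ whose total variation distance from $P_\phi$ tends to zero and whose links differ from $\phi$ by at least $n^{-\rho(\kappa)-\epsilon}$ somewhere in $[-1,1]$. An honest band then contains both links with $P_\phi$-probability at least $1-2\alpha-o(1)$. We may give every subject $N$ visits, since this cannot decrease total variation.

Let $0\le\chi_1\le1$ be smooth, supported in $(-1,1)$, and equal to one on a neighbourhood of $[-u_0,u_0]$. In the first two cases we construct $h$ as in Proposition 3.6 such that

- $\|h\|_{C^s}\le Ct$ for a small constant $t>0$;
- $(1-\chi_1)h$ is negligible in $L^2$ and $L^\infty$;
- $nH^2(h)\to0$.

The alternative uses the density $p_{\chi_1h}$ of (3.2). Its link $\phi+\chi_1h$ lies in $\mathcal H$ for small $t$. Its errors satisfy (A2), with $\xi_{ij}=0$, because $p_{\chi_1h}\le2p_0$. As (3.2) is affine in $h$, replacing $h$ by $\chi_1h$ changes the joint law negligibly. The total variation distance from $P_\phi$ therefore tends to zero.

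*Case 1: $2/(8s-1)\le\kappa\le1/s$.* Take
$$k=\rho(\kappa)/s=\max\{\kappa/2,\,(2+5\kappa)/(8s+4)\}.$$
Let $h(x)=tK_1^{-s}h_0(K_1x)$, where $h_0$ is real and Schwartz, $h_0(0)=1$, and $\mathcal Fh_0$ is supported in $\{1\le|\omega|\le2\}$. Then $\|\mathcal Fh\|_\infty\le CK_1^{-s-1}$ and $\|h\|_2^2\le CK_1^{-2s-1}$. The integral in (3.3) is at most
$$CN^{1/2}\|\mathcal Fh\|_\infty^2(\|r\|_2^2+\|h\|_2^2)\le CN^{1/2}K_0^{-4s-2}.$$
Also $N^3K_0^{-6s-1}\le N^{5/2}K_0^{-4s-2}$. Hence $nH^2(h)\prec n^{-10\eta}+n^{-1}$. At zero the links differ by $tn^{-\rho(\kappa)-2s\eta}$. Take $\eta$ small.

*Case 2: $\kappa<2/(8s-1)$.* Take $k=(2+7\kappa)/(8s+6)>\kappa/2$ and $w=N^{1/2}n^\eta$, so that $w/K_1=N^{1/2}/K_0\to0$. We rotate the phases of $\phi$, letting the angle change only where the spectrum is not concentrated.

Let $\mu$ be the even measure $|\mathcal Fr(\omega)|^2d\omega$. Its total mass satisfies $|\mu|\le CK_0^{-2s}$. Call a cell $[mw,(m+1)w)$, $m\in\mathbb Z$, *good* if, for every integer $p\ge0$, the $2p+1$ cells centred on it have total mass at most $12(2p+1)w|\mu|/K_1$. By the discrete Hardy–Littlewood inequality, at most $K_1/(4w)$ cells are not good. Each of $[K_1,2K_1]$ and $[3K_1,4K_1]$ therefore contains at least $K_1/(2w)$ good cells.

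Construct an odd smooth function $\vartheta$ as follows. It vanishes on $[0,K_1]$ and rises to one in equal smooth steps on the good cells of $[K_1,2K_1]$. It equals one on $[2K_1,3K_1]$, returns to zero in the same way on $[3K_1,4K_1]$, and vanishes thereafter. Then $|\vartheta^{(p)}|\le C_pw^{1-p}/K_1$ for $p\ge1$. Define
$$\mathcal F\Xi=e^{\mathrm it\vartheta}-1,\qquad h=\Xi*\phi=\Xi*r.$$

The function $h$ is real and Schwartz, and
$$\|\Xi\|_1\le C\{\|\mathcal F\Xi\|_2\|(\mathcal F\Xi)'\|_2\}^{1/2}\le Ct.$$
Thus $\|h\|_{C^s}\le Ct$ and $\|h\|_\infty+\|h\|_2\le CK_0^{-s}$. Integration by parts gives $|\Xi(y)|\le C_pK_1(w|y|)^{-p}$ for every $p$. Since $\int\Xi=0$, $w\ge n^\eta$, and $\phi$ is constant on each side of $[-u_0,u_0]$, the function $(1-\chi_1)h$ is negligible in $L^2$ and $L^\infty$.

Now $q=(r+h)\otimes(r+h)-r\otimes r$ and $\mathcal F(r+h)=e^{\mathrm it\vartheta}\mathcal Fr$. After the substitution $\omega'\mapsto-\omega'$, the integral in (3.3) is at most
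$$\iint\frac{\{\vartheta(\omega)-\vartheta(\omega')\}^2}{\{1+(\omega-\omega')^2/N\}^2}\,\mu(d\omega)\mu(d\omega').\tag{A.11}$$

For $P=1,2,4,\dots$, let $E_P$ be the set of pairs with $|\omega-\omega'|\le Pw$ and $\vartheta(\omega)\ne\vartheta(\omega')$. The segment joining such a pair meets a good cell in $[-4K_1,4K_1]$. Suppose $Pw\le K_1$, and take a maximal family of these cells whose centres are $Pw$-separated. It has at most $CK_1/(Pw)$ members, and both points of the pair lie within $3Pw$ of one member. By goodness, that neighbourhood has mass at most $CPw|\mu|/K_1$. Hence
$$(\mu\otimes\mu)(E_P)\le CPw|\mu|^2/K_1.$$
This bound is trivial when $Pw>K_1$.

On $E_1$, and on $E_P\setminus E_{P/2}$ for $P\ge2$, the integrand of (A.11) is at most $CP^{-4}(Pw/K_1)^2$. Summing over $P$ bounds (A.11) by
$$C|\mu|^2(w/K_1)^3\le CN^{3/2}K_0^{-4s-3}.$$
Since $2s\ge3$, Proposition 3.6 gives
$$nH^2(h)\prec nN^{7/2}K_0^{-4s-3}+nN^3K_0^{-6s}+n^{-1}\prec n^{-10\eta}+n^{-1}.$$

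Finally, saturation gives
$$\|h\|_2^2\ge ct^2\int_{2K_1}^{3K_1}|d|^2\ge ct^2K_1^{-2s-2\eta}.$$
As $\chi_1h$ is supported in $[-1,1]$ and differs negligibly from $h$, one has $\|\chi_1h\|_\infty\ge ctK_1^{-s-\eta}$. This exceeds $n^{-\rho(\kappa)-\epsilon}$ when $\eta$ is small and $n$ is large.

*Case 3: $\kappa>1/s$.* Let $t=n^{-1/2-\eta}$, and use the link $\phi(\cdot+t)\in\mathcal H$ with the same normal errors. Choose the shift $A'$ so that $A'+t$ has density $g(a)\{1+ta/\operatorname{var}(A)\}$. Then $\mathrm EA'=0$, and $|A'|\le1$ for large $n$. By the data processing inequality, the $\chi^2$ divergence for one subject is at most $t^2/\operatorname{var}(A)=o(1/n)$. Since $\phi$ is not constant, the links differ by at least $ct$. Take $\eta<\epsilon$. $\square$

**Proof of Theorem 2.4.** It suffices to find two laws in $\mathcal P_0$ whose total variation distance tends to zero and whose links are at distance at least $2n^{-\rho_0(\kappa)-\epsilon}$. Case 3 above does this for $\kappa>1/s$.

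For $\kappa\le1/s$, take an interior $\phi\in C^\infty$, and let $K_0=n^{\kappa/2+\eta}$. For a small constant $t$, the links
$$\phi_\pm(x)=\phi(x)\pm tK_0^{-s}\chi_1(x)\cos(K_0x)$$
lie in $\mathcal H$ and are at distance $2tK_0^{-s}$. Define
$$\Pi(a,v)=g(a)\prod_{j=1}^N\mathfrak n\{y_j-\phi(U_j+a)-tK_0^{-s}\chi_1(U_j+a)\cos(K_0U_j+v)\}.$$
Given the covariates, the residual densities under $P_{\phi_+}$ and $P_{\phi_-}$ are $\int\Pi(a,K_0a)\,da$ and $\int\Pi(a,K_0a+\pi)\,da$.

For fixed $v$, the means in $\Pi$ have bounded derivatives of every order in $a$. The calculation leading to (A.10) therefore gives $\iint|\partial_a^p\Pi|\,da\,dy\le C_pN^{p/2}$, uniformly in $v$ and the covariates. Expand $\Pi$ in a Fourier series in $v$. The zeroth term is the same in both densities. After $p$ integrations by parts in $a$, the $m$th term has $L^1(dy)$ norm at most $C_p\{N^{1/2}/(|m|K_0)\}^p$.

Summing over $m\ne0$, with $p$ arbitrarily large, shows that the total variation distance is negligible for one subject, and hence for $n$ subjects. Take $\eta$ small. $\square$

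**Proof of Corollary 2.1.** If the shifts are observed, use $Q_i(\omega)=e^{-\mathrm i\omega A_i}$ and estimate $d$ by $\mathbb P_4(F_iQ_i)$ on $[0,\Omega]$, where $\Omega=n^{\rho^*(\kappa)/s}\le n^{1/4}$. The proof of Proposition 3.2 and the bound for $\mathcal E_4$, with $L$ replaced by $\Omega$, give a uniform error
$$\prec\Omega^{-s}+n^{-1/2}+\{\Omega/(n\nu)\}^{1/2}+\Omega/n\prec n^{-\rho^*(\kappa)}.$$
This yields the oracle band.

For the lower bound, let all errors of a subject equal one standard normal variable, independent of everything else. For an interior $\phi$ and small $t$, the laws with links $\phi$ and $\phi+t$ have Kullback–Leibler divergence $nt^2/2$, even when the shifts are observed. A uniform error $o_p(n^{-1/2})$ is therefore impossible.

For $\kappa\ge1/s$, all three exponents equal $1/2$. For $\kappa<1/s$, one has $\rho(\kappa)<1/2$ and
$$\frac{\rho(\kappa)}s\le\max\Big\{\frac\kappa2,\frac{2+5\kappa}{8s+4}\Big\}<\frac{1+\kappa}{2s+1}.$$
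Theorems 2.1 and 2.3 complete the proof. $\square$
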